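# A Packing Proof of the Stability Bound for Triplet Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet learning fits a model to losses involving two positive samples and one negative sample. Chen et al. (2023) bounded the generalization error of $\gamma$-uniformly stable triplet algorithms with high probability, using a multiscale moment inequality. This paper gives a short proof from one volume comparison in the unit cube and one application of McDiarmid's inequality. For classes of comparable size $n$, it improves the rate from $O(n^{-1/2}+\gamma\log n)$ to $O(n^{-1/2}+\gamma)$. It recovers the original inequality, constants included, when the class imbalance is at most a constant times the squared logarithm of the sample size. Some restriction of this kind is necessary: we show that beyond this order of imbalance the inequality as printed is false. Our own bound holds for all sample sizes.

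## Introduction

An algorithm is uniformly stable if replacing one training sample changes its loss little at every test point (Bousquet and Elisseeff 2002). Deducing a sharp high-probability bound from this property is delicate, because the model is trained and evaluated on the same data. In triplet learning the terms of the empirical risk also share samples.

Chen et al. (2023) handle these dependencies by resampling three points and splitting each resulting term into three conditionally centered parts. They then apply the moment inequality of Bousquet, Klochkov, and Zhivotovskiy (2020) to each part. Much of the difficulty lies in that inequality. We use neither the inequality nor the decomposition. Our contributions are as follows.

- *A short proof of a sharper bound.* An exponential inequality for sign vectors (Lemma 1) follows by packing trimmed boxes into a cube. It needs no centering, so it applies directly to training loss minus ghost-sample loss. This gives Theorem 1, from which the bound of Chen et al. follows by comparing constants (Corollary 1).
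- *The range of validity of the original bound.* The original statement allows arbitrary class sizes, and in that generality it is false. Theorem 2 shows that the range in Corollary 1 is the largest possible up to an absolute constant.

## Related Work

**Triplet learning.** Triplet losses are widely used in metric learning, for example in face recognition (Schroff, Kalenichenko, and Philbin 2015). The stability analysis of Chen et al. (2023) builds on the pairwise analysis of Lei, Ledent, and Kloft (2020). We handle shared samples by the older device of averaging over disjoint tuples (Hoeffding 1963), together with a ghost sample (Vapnik and Chervonenkis 1971).

**Generalization and algorithmic stability.** For pointwise losses, Feldman and Vondrák (2019) obtained a nearly optimal bound. Bousquet, Klochkov, and Zhivotovskiy (2020) sharpened it by telescoping over dyadic partitions, which costs a factor $\log n$. Nguyen-Cung and Nguyen (2026a) removed that factor. They later treated Hilbert-valued sums through a weak-type estimate and interpolation (2026b).

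The closest work is Nguyen-Cung and Nguyen (2026a). Their Lemma 3 bounds the average of $\prod_r(1+x_ra_r(x))$ over sign vectors $x$ through the second factorial moment of the number of fixed points of a random map. We owe to that paper the use of such a product, its reading in terms of uniform thresholds, and its combination with sample swapping and the Cauchy–Schwarz inequality. Our boxes correspond to their fixed-point events.

Their lemma requires each $a_r$ to be uniformly small and independent of $x_r$, and much of their proof serves to arrange these conditions. Our new step is to take $a_r=\tanh h_r$ and trim the boxes until they are disjoint. This removes both conditions and the second-moment computation. The volume left after trimming is given by a formula of Daniels (1945), which we reprove.

## Preliminaries

### Triplet learning

The training set $S=(S^+,S^-)$ consists of independent samples $z_1^+,\dots,z_{n_+}^+\sim P_+$ and $z_1^-,\dots,z_{n_-}^-\sim P_-$, where $n_+\ge2$ and $n_-\ge1$. A real-valued loss $\ell(w;\tau)$ evaluates a model $w$ on a triplet $\tau=(z^+,\tilde z^+,z^-)$. The population and empirical risks are

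$$R(w)=\mathbb E_{\tau\sim P_+\otimes P_+\otimes P_-}\ell(w;\tau),\qquad R_S(w)=\frac{1}{n_+(n_+-1)n_-}\sum_{i\ne j,\;k}\ell(w;z_i^+,z_j^+,z_k^-).$$

For a deterministic algorithm $A$, write $f(S,\tau)=\ell(A(S);\tau)$, assumed measurable, and $\Delta=R_S(A(S))-R(A(S))$. Set

$$m=\min\{\lfloor n_+/2\rfloor,n_-\},\qquad \rho=\frac{n_++n_-}{m},\qquad \Lambda=\lceil\log_2(n_-(n_+-1)^2)\rceil+2 .$$

Thus $m$ is the largest number of disjoint triplets in $S$. The ratio $\rho$ measures imbalance and is bounded when $n_+\asymp n_-$.

### Triplet algorithmic stability

**Definition 1** (Uniform stability). The algorithm $A$ is $\gamma$-uniformly stable if $|f(S,\tau)-f(\bar S,\tau)|\le\gamma$ for every $\tau$ and all $S,\bar S$ differing in one sample.

The main theorem of Chen et al. (2023, Theorem 1) assumes this property and, for some $M>0$,

$$|\mathbb E_S f(S,\tau)|\le M\quad\text{for all }\tau. \tag{1}$$

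It asserts that for every $\delta\in(0,1/e)$, with probability at least $1-\delta$,

$$|\Delta|\le6\gamma+8eM\Big(\frac1{\sqrt{n_-}}+\frac2{\sqrt{n_+-1}}\Big)\sqrt{\log\frac e\delta}+24\sqrt2\,e\,\gamma\Lambda\log\frac e\delta. \tag{2}$$

We also consider a stronger, classwise form of (1), which holds for instance when $|\ell|\le M$:

$$|\mathbb E_{S^+}f(S,\tau)|\le M\ \text{ for all }S^-,\tau,\qquad |\mathbb E_{S^-}f(S,\tau)|\le M\ \text{ for all }S^+,\tau. \tag{3}$$

## Main Results

We first state the upper bounds and then their limitation under imbalance. All proofs are in Appendix B.

### Stability-based generalization bounds

**Lemma 1.** *Let $h_1,\dots,h_m:\{-1,1\}^m\to\mathbb R$ each change by at most $\epsilon$ when any one coordinate is flipped. If $2m\epsilon<1$, then*

$$\frac1{2^m}\sum_{x\in\{-1,1\}^m}\exp\Big(\sum_{r=1}^m x_rh_r(x)-\frac12\sum_{r=1}^m h_r(x)^2\Big)\le\frac1{1-2m\epsilon}.$$

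For constant $h_r$ this is the usual sub-Gaussian estimate for a sum of random signs. The lemma says that weak dependence of the coefficients on the signs costs only a constant factor.

**Theorem 1.** *Let $A$ be $\gamma$-uniformly stable and satisfy (1). For all $n_+\ge2$, $n_-\ge1$ and $\delta\in(0,1/e)$, with probability at least $1-\delta$,*

$$|\Delta|\le6M\sqrt{\frac{\log(4/\delta)}m}+(60+5\sqrt\rho)\,\gamma\log\frac4\delta .$$

*Under (3), the same bound holds with $\rho$ replaced by $4$.*

**Corollary 1.** *Let $A$ be $\gamma$-uniformly stable and $\delta\in(0,1/e)$. Then (2) holds with probability at least $1-\delta$ in each of the following cases:*

1. *condition (1) holds and $\rho\le81\Lambda^2$;*
2. *condition (3) holds, with arbitrary $n_+$ and $n_-$.*

**Remark 1.** For $n_+\asymp n_-\asymp n$, Theorem 1 gives $O\big(M\sqrt{\log(1/\delta)/n}+\gamma\log(1/\delta)\big)$. This matches the pointwise rate of Nguyen-Cung and Nguyen (2026a). Table 1 compares the proofs.

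| Ingredient | Chen et al., with Bousquet et al. | Nguyen-Cung and Nguyen (2026a), pointwise | This paper |
|---|---|---|---|
| Reduction to conditionally centered functions | √ | √ | × |
| Second centering and its error term | × | √ | × |
| Swapping with a ghost sample | × | √ | √ |
| Passage through $L_p$ norms | √ | √ | × |
| Core estimate | Dyadic telescoping | Second moment of a fixed-point count | Volume comparison |
| Concentration tools | McDiarmid and Marcinkiewicz–Zygmund at each scale | McDiarmid four times, Poincaré | McDiarmid once |
| Factor $\log n$ in the bound | √ | × | × |

*Table 1: Ingredients of the proofs (√: present; ×: absent).*

### Generalization under class imbalance

**Theorem 2.** *There are absolute constants $C,M>0$ and $\delta\in(0,1/e)$ with the following property. Whenever $\rho\ge C\Lambda^2$, there is a learning problem with loss in $[0,2]$ and, for some $\gamma$, a $\gamma$-uniformly stable algorithm satisfying (1), such that (2) fails with probability greater than $\delta$.*

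**Remark 2.** Appendix B.1 of Chen et al. (2023) applies the moment inequality to one class at a time. This requires the other class to be held fixed, but the hypothesis on the mean is checked with both classes integrated out. The argument thus uses (3) in place of (1). Corollary 1 recovers the full statement under (3), and also the statement under (1) for the balanced case from which their rates are drawn.

In the remaining window $81\Lambda^2<\rho<C\Lambda^2$, Theorem 1 gives (2) under (1) up to an absolute factor. We do not determine where in this window the printed constants cease to be valid.

## Conclusion

The high-probability bound for stable triplet learning follows from the fact that disjoint subsets of the unit cube have total volume at most one. The argument needs no centered decomposition or multiscale estimate, and it loses no factor $\log n$. It also shows how class imbalance enters when the loss is bounded only in expectation.

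## A. Notations

| Notation | Description |
|---|---|
| $S,\ S'$ | the training set and an independent copy |
| $f(S,\tau)$ | the loss of $A(S)$ on the triplet $\tau$ |
| $\Delta$ | $R_S(A(S))-R(A(S))$ |
| $m$ | the largest number of disjoint triplets in $S$ |
| $\rho$ | the imbalance $(n_++n_-)/m$ |
| $\Lambda$ | the logarithmic factor in (2) |
| $u_{(d)}$ | the $d$-th smallest coordinate of $u$ |

*Table 2: Notation used in the proofs.*

## B. Proofs of Main Results

### B.1 Proof of Theorem 1

**Proof of Lemma 1.** The function $\psi(\theta)=e^\theta/(2\cosh\theta)$ satisfies

$$\psi(\theta)+\psi(-\theta)=1,\qquad 0<(\log\psi)'<2,\qquad \psi(\theta)\ge\tfrac12e^{\theta-\theta^2/2}.$$

Put $s_r(x)=\psi(x_rh_r(x))$ and $c=2\epsilon$. By the third property, it suffices to show that

$$\sum_x(1-mc)\prod_r s_r(x)\le1. \tag{4}$$

The set $K=\{u\in[0,1]^m: u_{(d)}>cd\text{ for }d=1,\dots,m\}$ has volume $1-mc$. This is clear for $m=1$. For $m>1$, condition on the largest coordinate $\theta$ and divide the others by it. Induction, with $c/\theta$ in place of $c$, gives

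$$\operatorname{vol}K=\int_{mc}^1\Big(1-\frac{(m-1)c}\theta\Big)m\theta^{m-1}\,d\theta=\Big[\theta^m-mc\,\theta^{m-1}\Big]_{mc}^1=1-mc .$$

At the corner $x/2$ of the cube $[-\frac12,\frac12]^m$, place a box with sides $s_r(x)$, parametrized by

$$T_x(u)_r=x_r\big(\tfrac12-(1-u_r)s_r(x)\big),\qquad u\in[0,1]^m .$$

The trimmed boxes $T_x(K)$ lie in the cube, and their volumes are the terms of (4). It remains to check that they are disjoint.

Suppose $T_x(u)=T_y(v)$, where $x$ and $y$ differ in $d\ge1$ coordinates. In each such coordinate $r$ we have $(1-u_r)s_r(x)+(1-v_r)s_r(y)=1$. Since $|h_r(x)-h_r(y)|\le\epsilon d$,

$$(1-u_r)s_r(x)\ge1-s_r(y)=\psi(x_rh_r(y))\ge e^{-cd}s_r(x)\ge(1-cd)s_r(x).$$

Hence $d$ coordinates of $u$ are at most $cd$, so $u\notin K$. $\square$

The only concentration result needed for Theorem 1 is the classical bounded differences inequality.

**Lemma 2** (McDiarmid 1989). *Let $F$ be a function of at most $N$ independent variables that changes by at most $\beta$ when one variable is replaced. For $s>0$, each of $\mathbb P(F-\mathbb EF>s)$ and $\mathbb P(\mathbb EF-F>s)$ is at most $\exp(-2s^2/(N\beta^2))$.*

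**Proof of Theorem 1.** We may assume $\gamma>0$, since the case $\gamma=0$ follows by a limit. Stability and (1) make $f$ bounded, so all expectations below are finite. Put $\kappa=48+5\sqrt\rho$ and $\mu=2M+6\gamma$. Let $0<|t|\le1/(\kappa\gamma)$ and $\lambda=2t/m$.

*Step 1: Disjoint triplets.* Let $\pi$ be a list of $m$ index triples $(i,j,k)$ that uses no sample twice. Let $\tau_r$ and $\tau_r'$ be the triplets of $S$ and $S'$ indexed by its $r$-th entry, and put

$$D_r=f(S,\tau_r)-f(S,\tau_r').$$

If $\pi$ is uniformly random, each of its entries is uniform over all admissible triples. Hence $\Delta=\mathbb E_{\pi,S'}\frac1m\sum_rD_r$. By the Jensen and Cauchy–Schwarz inequalities,

$$\mathbb Ee^{t\Delta}\le\max_\pi\mathbb Ee^{\frac\lambda2\sum_rD_r}\le\max_\pi\Big(\mathbb Ee^{\lambda\sum_rD_r-\frac{\lambda^2}2\sum_rD_r^2}\Big)^{1/2}\Big(\mathbb Ee^{\frac{\lambda^2}2\sum_rD_r^2}\Big)^{1/2}. \tag{5}$$

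Fix $\pi$. We bound the last two expectations.

*Step 2: The first is at most $2$.* For $x\in\{-1,1\}^m$, exchange $\tau_r$ and $\tau_r'$ between $S$ and $S'$ whenever $x_r=-1$. Call the new training set $S^x$. The exchange preserves the law of $(S,S')$ and turns each $\lambda D_r$ into $x_rh_r(x)$, where

$$h_r(x)=\lambda\big(f(S^x,\tau_r)-f(S^x,\tau_r')\big).$$

Flipping one sign replaces three samples of $S^x$, so it changes $h_r$ by at most $\epsilon=6\gamma|\lambda|$. Here $2m\epsilon=24\gamma|t|\le\frac12$. Average over $x$ and apply Lemma 1 for each fixed $(S,S')$.

*Step 3: The second is at most $2e^{a\mu^2}$, where $a=m\lambda^2=4t^2/m$.* Condition on $\tau_r$ and $\tau_r'$. Fixing three training samples moves the mean in (1) by at most $3\gamma$, at every test triplet. The conditional mean of $D_r$ is therefore at most $\mu$ in absolute value. Let $Y_r$ be $D_r$ minus this mean, so that $D_r^2/2\le\mu^2+Y_r^2$.

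At most $\rho m$ samples of $S$ remain random, and each changes $D_r$ by at most $2\gamma$. Also $2a\rho m\gamma^2=8\rho t^2\gamma^2\le\frac8{25}<\frac13$. Lemma 2 gives, for $u>1$,

$$\mathbb P\big(e^{aY_r^2}>u\big)\le2\exp\Big(-\frac{\log u}{2a\rho m\gamma^2}\Big)\le2u^{-3}.$$

Thus $\mathbb Ee^{aY_r^2}\le1+\int_1^\infty2u^{-3}du=2$. By convexity,

$$\mathbb Ee^{\frac{\lambda^2}2\sum_rD_r^2}\le\frac1m\sum_r\mathbb Ee^{aD_r^2/2}\le2e^{a\mu^2}.$$

*Step 4: The tail bound.* Now (5) gives $\mathbb Ee^{t\Delta}\le2e^{2t^2\mu^2/m}$. Let $p=\log(4/\delta)>2$ and $t=\min\{1/(\kappa\gamma),\sqrt{pm/2}/\mu\}$. Markov's inequality for $e^{t\Delta}$ and $e^{-t\Delta}$ shows that, with probability at least $1-4e^{-p}=1-\delta$,

$$|\Delta|\le\frac pt+\frac{2t\mu^2}m\le\kappa\gamma p+\mu\sqrt{\frac{8p}m}\le(\kappa+12)\gamma p+6M\sqrt{\frac pm}.$$

The last step uses $\sqrt{8p}\le2p$. This proves the first assertion.

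Under (3), let $U$ consist of the positive samples unused by $\pi$ if $m=n_-$, and of the negative samples unused by $\pi$ otherwise. At most $3m+1\le4m$ samples of $S$ lie outside $U$. Since $U$ lies within one class, (3) gives $|\mathbb E[f(S,\tau)\mid U]|\le M$ for every $\tau$. If we also condition on $U$ in Step 3, the proof holds with $4$ in place of $\rho$ throughout. $\square$

### B.2 Proof of Corollary 1

Put $q=\log(e/\delta)>2$, so that $\log(4/\delta)\le1.2q$. Since $\lfloor n_+/2\rfloor\ge(n_+-1)/2$,

$$\frac1{\sqrt m}\le\frac1{\sqrt{n_-}}+\frac2{\sqrt{n_+-1}} .$$

Together with $6\sqrt{1.2}<8e$, this bounds the $M$-term of Theorem 1 by that of (2). For the $\gamma$-term, $\Lambda\ge2$ and $\sqrt\rho\le9\Lambda$ give

$$1.2\,(60+5\sqrt\rho)\le36\Lambda+54\Lambda<24\sqrt2\,e\,\Lambda .$$

In the second case $\rho$ is replaced by $4\le81\Lambda^2$, and the same comparison applies. $\square$

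### B.3 Proof of Theorem 2

Let $n_{\max}$ and $n_{\min}$ be the larger and smaller class sizes. Since $m\ge n_{\min}/3$, we have $\rho\le6n_{\max}/n_{\min}$.

Let every sample be a uniform random sign. Let $G$ be the sum of the larger class divided by $\sqrt{n_{\max}}$, and let $\bar\xi$ be the mean of the smaller class. For a constant $b\ge1$ chosen below, define

$$A(S)=\min\{1,\max\{0,G-b\}\},\qquad \ell(w;z^+,\tilde z^+,z^-)=w(1+\xi),\quad w\in[0,1].$$

Here $\xi=z^-$ if the negative class is the smaller one, and $\xi=z^+$ otherwise. The algorithm is uniformly stable with $\gamma=4/\sqrt{n_{\max}}$. Lemma 2 gives $\mathbb P(G>b)\le e^{-b^2/2}$, so (1) holds with $M=2e^{-b^2/2}$. The generalization error is $\Delta=A(S)\bar\xi$.

The variable $W=n_{\min}\bar\xi^2$ has $\mathbb EW=1$ and $\mathbb EW^2\le3$. By Cauchy–Schwarz,

$$\tfrac34\le\mathbb E\big[W\mathbf 1_{W\ge1/4}\big]\le\sqrt{3\,\mathbb P(W\ge1/4)},$$

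so $\mathbb P(W\ge1/4)\ge3/16$. Let $\delta=(1-\Phi(b+1))/6$, where $\Phi$ is the standard normal distribution function. The two classes are independent, and $3/16>1/6$. By the central limit theorem there is $n_0(b)$ such that, for $n_{\max}\ge n_0(b)$,

$$\mathbb P\Big(|\Delta|\ge\frac1{2\sqrt{n_{\min}}}\Big)\ge\frac3{16}\,\mathbb P(G\ge b+1)>\delta. \tag{6}$$

Put $q=\log(e/\delta)$. Using $n_+-1\ge n_{\min}/2$, $\Lambda q\ge4$ and $\rho\ge C\Lambda^2$, the right side of (2) multiplied by $\sqrt{n_{\min}}$ is at most

$$32eM\sqrt q+94\Lambda q\cdot4\sqrt{6/\rho}\ \le\ 64e\cdot e^{-b^2/2}\sqrt q+\frac{1000\,q}{\sqrt C}.$$

Since $q=O(b^2)$, we can fix $b$ so that the first term is below $1/4$. Then choose $C\ge6n_0(b)$ so that the second term is below $1/4$. Now $n_{\max}\ge\rho/6\ge n_0(b)$, and the right side of (2) is smaller than $1/(2\sqrt{n_{\min}})$. By (6), inequality (2) fails with probability greater than $\delta$. $\square$
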